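# An Elementary Proof of the Conditional PAC-Bayes Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds certify randomized predictors. To obtain a certificate for one fixed classifier, Leblanc and Germain (2025) bound the Gibbs risk on the examples that the classifier gets right and on those that it gets wrong. Their theorem rests on Maurer's moment inequality, which is proved with Stirling's formula, a comparison with a singular integral, and a numerical check of small sample sizes. We give a self-contained proof in which a binomial expansion and a telescoping sum replace all three. The constant is unchanged. Three more lines of algebra show that the two bounds hold on a single event of probability $1-\delta$, whereas the original argument treats them one at a time.

## 1 Introduction

The inequality of Seeger (2002) and Maurer (2004) is a standard tool for bounding the average risk of a distribution over classifiers. Leblanc and Germain (2025) relate this average to the risk of a single classifier $h$ by splitting the data according to whether $h$ errs. The theorem of their paper, titled *Conditional PAC-Bayes*, controls the two resulting conditional risks with the usual confidence term $\ln(2\sqrt m/\delta)$.

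Conditioning and change of measure are routine. The difficulty lies in the factor $2\sqrt m$, which the original proof imports from Maurer (2004). One could shorten that proof by conditioning and then quoting the Seeger–Maurer theorem, but the work would only move into the citation. Here we simplify the work itself.

**Contributions.** We prove the Conditional PAC-Bayes theorem without assuming any PAC-Bayes bound or any estimate of factorials. The square root comes from one quadratic inequality, $q_n^2+q_n\le 2n$, valid for every sample size $n\ge1$. Its right-hand side is additive in $n$, which lets us handle both parts of the sample together without splitting $\delta$.

## 2 Background and definitions

**Prediction problem.** Let $S=(z_1,\dots,z_m)\sim\mathcal D^m$ be a sample of $m\ge1$ labelled examples. Let $\mathcal H$ be a set of predictors and $\ell(g,z)\in\{0,1\}$ a jointly measurable loss. We write $R_S(g)$ for the average loss of $g\in\mathcal H$ on $S$, and $R_{\mathcal D}(g)$ for its expected loss under $\mathcal D$.

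Fix $h\in\mathcal H$ before drawing $S$. For $b\in\{0,1\}$, let $\mathcal D_b$ be $\mathcal D$ conditioned on $\ell(h,z)=b$. Let $S_b$ be the subsequence of examples with $\ell(h,z_i)=b$, and $m_b$ its length. If the conditioning event has probability zero, then $m_b=0$ almost surely and $\mathcal D_b$ is never used.

### 2.1 PAC-Bayesian learning framework

For a distribution $Q$ over $\mathcal H$, the Gibbs risks are $R_S(Q)=\mathbb E_{g\sim Q}R_S(g)$ and $R_{\mathcal D}(Q)=\mathbb E_{g\sim Q}R_{\mathcal D}(g)$. Given a prior $P$, set $\mathrm{KL}(Q\|P)=\mathbb E_Q\ln\frac{dQ}{dP}$ if $Q\ll P$, and $+\infty$ otherwise. The binary relative entropy
$$
\mathrm{kl}(x\|r)=x\ln\frac xr+(1-x)\ln\frac{1-x}{1-r}
$$
is nonnegative and jointly convex on $[0,1]^2$, with the usual boundary conventions. We take $0^0=1$.

## 3 Conditional bounds

### 3.1 The general statement

**Theorem 1 (Conditional PAC-Bayes; Leblanc and Germain, 2025).** *Fix $\mathcal D$, $h\in\mathcal H$, a prior $P$ and $\delta\in(0,1]$. There is an event of probability at least $1-\delta$ on which, for every $Q$ over $\mathcal H$ and every $b\in\{0,1\}$ with $m_b\ge1$,*
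$$
\mathrm{kl}\big(R_{S_b}(Q)\,\big\|\,R_{\mathcal D_b}(Q)\big)\le\frac1{m_b}\left[\mathrm{KL}(Q\|P)+\ln\frac{2\sqrt m}{\delta}\right].\tag{1}
$$

As in the original, nothing is asserted about an empty subsample. The original wording allows either one event for each $b$ or a common event, and the original proof gives the former. Theorem 1 is the stronger reading. Complete proofs are in Appendix A.

*Proof sketch.* Once we know which examples $h$ misclassifies, $S_0$ and $S_1$ are independent i.i.d. samples of fixed sizes. Jensen's and Markov's inequalities then reduce (1) to the lemma below. ∎

### 3.2 A quadratic moment bound

**Lemma 2 (Binomial moment).** *For each $n\ge1$ there is a number $q_n\ge1$ with*
$$
q_n^2+q_n\le2n
$$
*such that $\mathbb E\,e^{n\,\mathrm{kl}(K/n\|r)}\le1+q_n$ whenever $r\in[0,1]$ and $K\sim\mathrm{Bin}(n,r)$.*

*Proof intuition.* Draw uniformly from $n$ birthdays, and let $N$ count the draws before the first repetition. For $0<r<1$, a binomial expansion shows that the moment equals $1+\mathbb EN$. A telescoping sum gives $\mathbb E[N^2+N]=2n$. Hence $q_n=\mathbb EN$ works. ∎

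Maurer's constant follows for all $n\ge 1$ at once:
$$
(1+q_n)^2\le2q_n(1+q_n)\le4n.\tag{2}
$$

## 4 Derandomization bounds

We recall how Leblanc and Germain pass from Gibbs risks to the risk of $h$. The arguments of this section are theirs, in condensed form.

**Triple bound.** The law of total expectation gives
$$
R_{\mathcal D}(Q)=\big(1-R_{\mathcal D}(h)\big)R_{\mathcal D_0}(Q)+R_{\mathcal D}(h)\,R_{\mathcal D_1}(Q),
$$
where a term of weight zero is omitted. Therefore, whenever $R_{\mathcal D}(Q)\le U$ and $R_{\mathcal D_b}(Q)\ge c_b$ with $c_1>c_0$,
$$
R_{\mathcal D}(h)\le\frac{U-c_0}{c_1-c_0}.\tag{3}
$$
Theorem 1 supplies $c_0$ and $c_1$ together, as the lower endpoints of the intervals defined by (1). Its proof applies to any fixed binary function in place of $\ell(h,\cdot)$. A constant function gives the Seeger–Maurer bound for binary losses, which supplies $U$.

**Majority votes.** Given $d$ voters, let $\sigma_i(z)=1$ if voter $i$ errs on $z$, and $\sigma_i(z)=-1$ otherwise. Give the vote with weights $w$ the loss $\mathbf 1\{w\cdot\sigma(z)\ge0\}$, and let $h$ have weights $p$. For each of the following posteriors, the Gibbs loss at $z$ is a nondecreasing function $\psi$ of $v=p\cdot\sigma(z)$.

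- For the Categorical law with parameter $p$, $\psi(v)=(1+v)/2$.
- For the Dirichlet law with parameter $p$, $\psi(v)$ is the mass that $\mathrm{Beta}\big(\frac{\|p\|_1+v}2,\frac{\|p\|_1-v}2\big)$ gives to $[\frac12,1]$, with values $0$ and $1$ at the two endpoints.
- For the Gaussian law $\mathcal N(p,I)$, $\psi(v)=\mathbb P\big(\mathcal N(v,d)\ge0\big)$.

We always have $v\ge-\|p\|_1$. When $h$ errs, $v=|v|\ge\Delta$, where $\Delta=\min_{\sigma\in\{\pm1\}^d}|p\cdot\sigma|$ is the value of the partition problem. Taking $c_0=\psi(-\|p\|_1)$ and $c_1=\psi(\Delta)$ in (3) gives the partition bounds. These two lower bounds are deterministic, so $p$ may depend on $S$.

## 5 Related works

### 5.1 Existing proofs

Leblanc and Germain (2025) apply a change of measure, sum over the possible values of $m_b$, and invoke Maurer's bound on
$$
\xi(n)=\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}.
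$$
Maurer (2004) estimates the interior terms by Stirling's formula with explicit remainder. He then compares $\sum_{k=1}^{n-1}(k(n-k))^{-1/2}$ with the arcsine integral. The result is $\xi(n)\le e^{1/(12n)}\sqrt{\pi n/2}+2$, which is at most $2\sqrt n$ for $n\ge8$. Smaller $n$ are checked numerically (Germain et al., 2015, Lemma 19).

Jang et al. (2023) take another route to the unconditional bound, through the regret of a betting algorithm. Their result is also uniform in time, and its constant is $\sqrt\pi\,\Gamma(n+1)/\Gamma(n+\frac12)$. For risks on two subgroups, Bastian et al. (2026) apply the Seeger–Maurer theorem within each group and divide $\delta$ between the groups.

### 5.2 Combinatorial identities from the literature

The number $q_n$ is Ramanujan's $Q$-function, whose link with the birthday problem is classical (Flajolet et al., 1995). The identity $\xi(n)=1+q_n$ is a case of an Abel-type formula (Riordan, 1968). Younsi and Lacasse (2020) use it, with the same telescoping sum as ours, to prove an identity arising in PAC-Bayes theory. The expansion by which we derive it is that of Agrawal (2020, Lemma II.5). The inequality $q_n^2+q_n\le2n$ says that the birthday variable has nonnegative variance, and we claim no priority for it.

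### 5.3 Contributions contextualization

The Jensen and Markov steps are standard (Seeger, 2002; Maurer, 2004), as is conditioning on group membership. To our knowledge, what is new is the use of the quadratic inequality in place of Maurer's analysis, and the resulting proof that both bounds hold together. Table 1 compares the approaches.

| Approach | Origin of the square root | Separate check for small $n$ | Gives a common event for (1) |
|---|---|---|---|
| Leblanc and Germain, via Maurer | Stirling's formula, arcsine integral | Yes | No |
| Conditioning, then Jang et al. | Betting regret, Gamma function | No | Not by a union bound |
| This paper | Binomial expansion, telescoping sum | No | Yes |

*Table 1: Three routes to the conditional bound.*

A union bound over the constants $2\sqrt{m_b}$ would not give Theorem 1: when $m_0=m_1$, they add up to $2\sqrt{2m}$. The constants of Jang et al. then add up to more than $\sqrt{2\pi m}$. Both sums exceed $2\sqrt m$.

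## 6 Conclusion

The factor $2\sqrt m$ in the Conditional PAC-Bayes theorem can be obtained by manipulating finite sums. The same argument proves the classical Seeger–Maurer bound for binary losses at every sample size, and shows that the second conditional inequality costs no additional confidence.

**Future work.** The quadratic inequality can be summed over any number of subsamples. It may therefore be useful for certificates involving several classes or demographic groups.

## A Mathematical proofs

**Lemma 2 (Binomial moment).** *For each $n\ge1$ there is $q_n\ge1$ with $q_n^2+q_n\le2n$ such that $\mathbb E\,e^{n\,\mathrm{kl}(K/n\|r)}\le1+q_n$ whenever $r\in[0,1]$ and $K\sim\mathrm{Bin}(n,r)$.*

*Proof.* Set
$$
a_j=\binom nj\frac{j!}{n^j}=\prod_{i=0}^{j-1}\Big(1-\frac in\Big)\in[0,1],\qquad q_n=\sum_{j=1}^na_j .
$$
Then $a_0=a_1=1$ and $a_{n+1}=0$, and in particular $q_n\ge1$. Since $ja_j=n(a_j-a_{j+1})$, the sum $\sum_{j=1}^nja_j$ telescopes to $n$. Hence
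$$
q_n^2=\sum_{j=1}^na_j\Big(a_j+2\sum_{i=1}^{j-1}a_i\Big)\le\sum_{j=1}^n(2j-1)a_j=2n-q_n .
$$

If $r\in\{0,1\}$, the moment equals $1$. Otherwise the powers of $r$ and $1-r$ cancel, leaving
$$
\begin{aligned}
\mathbb E\,e^{n\,\mathrm{kl}(K/n\|r)}
&=\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\\
&=\sum_{k=0}^n\sum_{j=k}^n\binom nk\binom{n-k}{j-k}(-1)^{j-k}\Big(\frac kn\Big)^j&&\langle\text{binomial theorem}\rangle\\
&=\sum_{j=0}^n\binom nj\frac1{n^j}\sum_{k=0}^j(-1)^{j-k}\binom jk k^j .&&\big\langle\tbinom nk\tbinom{n-k}{j-k}=\tbinom nj\tbinom jk\big\rangle
\end{aligned}
$$
By inclusion–exclusion, the inner sum counts the surjections of a $j$-element set onto itself, so it equals $j!$. The moment is therefore $\sum_{j=0}^na_j=1+q_n$. ∎

**Theorem 1 (Conditional PAC-Bayes).** *With probability at least $1-\delta$, inequality (1) holds for every $Q$ and every $b$ with $m_b\ge1$.*

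*Proof.* Condition throughout on the vector $(\ell(h,z_i))_{i\le m}$. It suffices to prove the claim for each value of this vector that has positive probability. The sizes $m_0,m_1$ are now constants, and the nonempty samples $S_b\sim\mathcal D_b^{m_b}$ are independent. For each of them, define
$$
\varphi_b(g)=m_b\,\mathrm{kl}\big(R_{S_b}(g)\,\|\,R_{\mathcal D_b}(g)\big),\qquad X_b=\mathbb E_{g\sim P}\,e^{\varphi_b(g)}\ge1 .
$$
For fixed $g$, the count $m_bR_{S_b}(g)$ has law $\mathrm{Bin}(m_b,R_{\mathcal D_b}(g))$. Lemma 2 and Tonelli's theorem give $\mathbb EX_b\le1+q_{m_b}$.

Inequality (1) is trivial if $\mathrm{KL}(Q\|P)=\infty$. For every other $Q$, Jensen's inequality, applied first to $\mathrm{kl}$ and then to $\ln$, gives
$$
m_b\,\mathrm{kl}\big(R_{S_b}(Q)\,\|\,R_{\mathcal D_b}(Q)\big)-\mathrm{KL}(Q\|P)\le\mathbb E_Q\ln\frac{e^{\varphi_b}}{dQ/dP}\le\ln X_b .
$$
Thus (1) holds for all $Q$ unless $X_b>t$, where $t=2\sqrt m/\delta$.

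*One inequality.* By (2), $1+q_{m_b}\le2\sqrt m$. Markov's inequality then gives $\mathbb P(X_b>t)\le\delta$. This proves each bound separately, which is what the original proof establishes. It also finishes the proof when one subsample is empty.

*Both inequalities.* Suppose $m_0,m_1\ge1$. Put $\alpha=q_{m_0}$, $\beta=q_{m_1}$, $s=\alpha+\beta$ and $u=t-1$, so that $1\le\alpha,\beta\le u$. Apply Markov's inequality to the independent nonnegative variables $X_0-1$ and $X_1-1$:
$$
\begin{aligned}
t\;\mathbb P\big(\max(X_0,X_1)>t\big)
&\le(u+1)\Big[1-\Big(1-\frac\alpha u\Big)\Big(1-\frac\beta u\Big)\Big]
=s+\frac{1-(\alpha-1)(\beta-1)}u-\frac{\alpha\beta}{u^2}\\
&\le s+\frac1u-\frac1{u^2}\le s+\frac14 .
\end{aligned}
$$
Finally, $s\ge2$ and Lemma 2 give
$$
\Big(s+\frac14\Big)^2\le s^2+2s\le2(\alpha^2+\alpha)+2(\beta^2+\beta)\le4m_0+4m_1=4m .
$$
The failure probability is therefore at most $2\sqrt m/t=\delta$. ∎
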